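\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The limits of virtuous polynomial smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In global optimization, virtuous smoothing replaces a root function ($w^p$ with $0<p<1$) on an interval $[0,\delta]$ by a concave polynomial under-estimator that vanishes at $0$ and joins the root twice differentiably at $\delta$. Lee and Skipper showed that their cubic has average relative performance $3/(4-p)$. We study the best performance $1-E_n(p)$ available at degree $n\geq3$, with $\delta$ fixed and no cap on the derivative at $0$. We give (i) a smoothing that shows $E_n(p)\leq 24(1-p)/(n+1)^2$, (ii) a lower bound $E_n(p)\geq C(p)/(n+4)^2$ of the same order, with an explicit constant that is asymptotically sharp if concavity is dropped, (iii) a proof that $n^2E_n(p)$ converges for every $p$, and (iv) a proof that the limit equals $C(p)$ when $p\geq1/4$ and exceeds $C(p)$ when $p\leq1/5$. So for $p=1/q$ with integer $q\geq2$, concavity is asymptotically free exactly when $q\leq4$. For the square root, the limit is $\pi^2/6$.
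\end{abstract}

\section*{Introduction}

Solvers for global optimization and mixed-integer non-linear programming call local solvers that expect twice differentiable functions. A root function $f(w)=w^p$, $0<p<1$, has no derivative at $0$, so modelers smooth it. A good replacement should lie below $f$, so that relaxations stay valid. It should also be concave, so that secants and tangents still bound it.

D'Ambrosio, Fampa, Lee and Vigerske \cite{DFLV} met these demands for the square root. On $[0,\delta]$ they use the cubic $g$ that vanishes at $0$ and agrees with $f$ to second order at $\delta$. Lee and Skipper \cite{LS} extended the method to other roots. They also scored a smoothing by its \emph{average relative performance}
\[
\frac1\delta\int_0^\delta\frac{g(w)}{f(w)}\,dw,
\]
and found that the cubic scores $3/(4-p)$. Later, Xu, Lee and Skipper \cite{XLS} proved that the cubic under-estimates every root and dominates the shifted root having the same derivative at $0$. This settled the open problems of \cite{LS}.

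All of this work concerns the cubic, which has no free parameters. We ask how far its score can be improved by a polynomial of degree $n$ with the same virtues. We call one minus the score the \emph{loss}, and we write $E_n(p)$ for the least loss. We prove that for all $0<p<1$ and $n\geq3$,
\[
\frac{C(p)}{(n+4)^2}\leq E_n(p)\leq\frac{24(1-p)}{(2-p)(n+1)^2},
\qquad\text{where}\quad
C(p):=\frac{2\sin\pi p}{\pi}\int_0^\infty\frac{x\,dx}{I_{1-p}(x)^2}.
\]
Here $I_\alpha$ is the modified Bessel function, $1.7(1-p)\leq C(p)\leq4(1-p)$, and $C(1/2)=\pi^2/6$.

Our main result concerns the exact constant. If concavity is dropped, the least loss is asymptotic to $C(p)/n^2$ for every $p$. With concavity, the answer depends on the root. Square, cube and fourth roots have the same constant $C(p)$, while fifth and higher roots have a strictly larger one. As $p\to0$, the ratio of the two constants tends to $j_{1,1}^2/8\approx1.835$. Throughout, $j_{\alpha,i}$ is the $i$th positive zero of the Bessel function $J_\alpha$.

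Several of our tools come from approximation theory. The use of Gauss quadrature and Hermite interpolation for one-sided $L^1$ approximation is classical; see Bojanic and DeVore \cite{BD}, and see \cite{DK} for order estimates under interpolation constraints. The analogous problem for entire functions is the Beurling--Selberg problem \cite{Vaaler}, solved for power weights by Holt and Vaaler \cite{HV} and by Carneiro and Littmann \cite{CL}. Our limit function $G_p$ is an extremal function of their kind, and we do not claim its unconstrained optimality as new. The passage from polynomials to entire functions goes back to Bernstein; Colbrook and Drysdale \cite{CD} recently carried it out for uniform approximation of $|x|^\lambda$ by convex polynomials. As far as we know, sharp results have not been obtained when under-estimation and concavity are imposed together.

In \S\ref{sec:general}, we construct virtuous smoothings of every odd degree $n\geq3$ and bound their loss. In \S\ref{sec:lower}, we prove the lower bound. In \S\ref{sec:better}, we give a second smoothing, which attains the lower bound asymptotically when $p\geq1/4$. In \S\ref{sec:avg}, we characterize $\lim n^2E_n(p)$ for all roots and show that concavity raises it when $p\leq1/5$. In \S\ref{sec:final}, we account for a cap on the derivative at $0$ and list what remains open. The estimates for Bessel functions are in the Appendix.

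\section{General smoothing via a polynomial of odd degree}\label{sec:general}

\subsection{Virtuous polynomials}

Fix $f(w):=w^p$ with $0<p<1$, and let
\[
\beta:=1-p,\qquad \varphi(w):=-f''(w)=p\beta w^{p-2}.
\]
Replacing $g(w)$ by $\delta^{-p}g(\delta w)$ changes neither the degree, the shape nor the score, so we take $\delta=1$. A polynomial $g$ is \emph{virtuous} if
\begin{itemize}
\item $g(0)=0$, $g(1)=f(1)$, $g'(1)=f'(1)$ and $g''(1)=f''(1)$,
\item $g\leq f$ on $[0,1]$,
\item $g$ is concave on $[0,1]$.
\end{itemize}
Such a $g$ has $g'\geq p$ and $g\geq0$ on $[0,1]$. Continued by $f$, it is an increasing, concave, twice continuously differentiable under-estimator of $f$ on $[0,\infty)$. We set
\[
E(g):=\int_0^1\Bigl(1-\frac{g(w)}{f(w)}\Bigr)dw,\qquad
E_n(p):=\inf\{E(g): g\text{ virtuous},\ \deg g\leq n\}.
\]
The result of \cite{LS} reads $E_3(p)=\beta/(3+\beta)$.

We will use the following standard facts about interpolation.

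\begin{lem}\label{lem:interp}
Let $\nu$ be the polynomial of degree less than $d$ that interpolates $\varphi$, in the Hermite sense, at $0<x_1\leq\dots\leq x_d$. Then
\begin{itemize}
\item[(a)] $\varphi(w)-\nu(w)=M(w)\prod_i(1-w/x_i)$, where $M$ is positive, strictly decreasing and convex on $(0,\infty)$, and $M(0+)=\infty$;
\item[(b)] $\nu\geq\varphi(x_1)$ on $[0,x_1]$.
\end{itemize}
\end{lem}

\begin{proof}
In terms of divided differences, $M(w)=x_1\cdots x_d\,(-1)^d\varphi[x_1,\dots,x_d,w]$. By the Hermite--Genocchi formula, this is a positive multiple of an average of $(-1)^d\varphi^{(d)}$ over convex combinations of $x_1,\dots,x_d,w$. That derivative is positive, strictly decreasing and convex. Together with $\varphi(0+)=\infty$, this gives (a). For $w\leq x_1$, every term of Newton's formula $\nu(w)=\sum_i\varphi[x_1,\dots,x_i]\prod_{l<i}(w-x_l)$ is non-negative, and the first is $\varphi(x_1)$. This gives (b).
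\end{proof}

\subsection{Construction of the smoothing}

We design $g''$ and integrate twice. Let $n\geq3$ and $k:=\lfloor(n-1)/2\rfloor$. Let $\Pi(w):={}_2F_1(-k,k+3;2;w)$, the orthogonal polynomial of degree $k$ for the weight $w(1-w)$ on $[0,1]$, and let $\xi$ be its least zero. Put
\[
\omega(w):=(1-w)\Bigl(\frac{\Pi(w)}{1-w/\xi}\Bigr)^2 .
\]
This kernel comes from a classical extremal problem of Chebyshev \cite[\S7.72]{Szego}. It has $\omega(0)=1$, and its $2k-1$ zeros lie in $(\xi,1]$. Orthogonality gives $\int_0^1(w-\xi)w\,\omega(w)\,dw=0$. So the probability measure $\mu$ on $[0,1]$ with density proportional to $w\,\omega(w)$ has mean $\xi$.

Let $\nu_0$ interpolate $\varphi$ at the zeros of $\omega$, and write $\varphi-\nu_0=\omega M$ as in Lemma \ref{lem:interp}. The number $c:=\int M\,d\mu$ is finite, because $w\varphi(w)$ is integrable on $[0,1]$. We define $g$ by
\[
-g''=\nu:=\nu_0+c\,\omega,\qquad g(1)=1,\qquad g'(1)=p .
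\]
Its degree is at most $2k+1\leq n$.

\subsection{Shape and loss}

\begin{thm}\label{thm:upper}
For $0<p<1$ and $n\geq3$, the polynomial $g$ is virtuous, and $-g''(w)\geq\varphi(\max\{w,\xi\})$ on $[0,1]$. Moreover,
\[
E_n(p)\leq E(g)\leq\frac{\beta}{1+\beta}\,\xi,\qquad
\xi<\frac{24}{(n+1)^2},\qquad \lim_{n\to\infty}n^2\xi=j_{1,1}^2 .
\]
\end{thm}

\begin{proof}
Jensen's inequality gives $c\geq M(\xi)$, so $c=M(x_0)$ for a unique $x_0\in(0,\xi]$. With $D:=f-g$, we have
\[
D''=\nu-\varphi=\omega\,(c-M).
\]
This is non-positive on $(0,x_0]$ and non-negative on $[x_0,1]$. In particular, $\nu\geq\varphi$ on $[x_0,1]$. Also, $\nu$ interpolates $\varphi$ at $x_0$ and at the zeros of $\omega$, so $\nu\geq\varphi(x_0)$ on $[0,x_0]$ by Lemma \ref{lem:interp}(b). The bound on $g''$ follows, and with it concavity.

We have $D(1)=D'(1)=D''(1)=0$, so $D(w)=\int_w^1(x-w)D''(x)\,dx$. The choice of $c$ gives $D(0)=\int_0^1xD''(x)\,dx=0$. On $[x_0,1]$, $D$ is convex with $D(1)=D'(1)=0$, so it is non-negative. On $[0,x_0]$, it is concave and non-negative at both ends. Hence $g$ is virtuous.

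By Fubini's theorem and $\int_0^1xD''\,dx=0$,
\[
\beta(1+\beta)E(g)=\int_0^1x^{1+\beta}D''\,dx
=c\int_0^1x\omega\,(x^\beta-\xi^\beta)\,dx+\int_0^1x\omega M\,(\xi^\beta-x^\beta)\,dx .
\]
The first term on the right is non-positive, by Jensen's inequality. In the second, the integrand is non-positive for $x\geq\xi$. For $x\leq\xi$, Lemma \ref{lem:interp}(b) gives $\omega M=\varphi-\nu_0\leq\varphi$. So the right side is at most $\int_0^\xi x\varphi(x)(\xi^\beta-x^\beta)\,dx=\beta^2\xi$.

Finally, let $S_i$ be the sum of the $(-i)$th powers of the zeros of $\Pi$. The first coefficients of $\Pi$ give $S_2/S_1=(k^2+3k+8)/6$. Thus $\xi\leq S_1/S_2<24/(2k+3)^2\leq24/(n+1)^2$. Comparing power series shows that $\Pi(z^2/n^2)\to2J_1(z)/z$ locally uniformly, and Hurwitz's theorem gives $n^2\xi\to j_{1,1}^2$.
\end{proof}

\begin{exa}
For $n=3$, $g$ is the cubic of \cite{LS}. For $n=5$, we have $\xi=(1-1/\sqrt5)/2$. So for the square root, the quintic scores more than $0.907$, against $6/7\approx0.857$ for the cubic.\hfill$\diamondsuit$
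\end{exa}

\section{Lower bound for the loss}\label{sec:lower}

Let $d\sigma(s):=\frac{\sin\pi\beta}{\pi}s^{-\beta}ds$ on $(0,\infty)$, so that $w^{-\beta}=\int d\sigma(s)/(w+s)$. Let
\[
u(w):=\sum_{i\geq0}\frac{(-w/4)^i}{i!\,(\beta+1)_i}
=\Gamma(\beta+1)\Bigl(\frac2{\sqrt w}\Bigr)^{\beta}J_\beta(\sqrt w)
=\prod_{i\geq1}\Bigl(1-\frac{w}{j_{\beta,i}^2}\Bigr),
\]
where $(a)_i$ is the rising factorial. In this notation,
\begin{equation}\label{eq:C}
C(p)=4^\beta\Gamma(\beta+1)^2\int\frac{d\sigma(s)}{u(-s)^2}.
\end{equation}
Let $P_m(w):={}_2F_1(-m,m+\beta+1;\beta+1;w)$, the orthogonal polynomial of degree $m\geq1$ for the weight $w^\beta$ on $[0,1]$. Its coefficient of $(-w)^i$ is $\prod_{0\leq l<i}(m-l)(m+\beta+1+l)\big/\bigl(i!\,(\beta+1)_i\bigr)$. Comparing coefficients, we see that $P_m(w/(4m^2))\to u(w)$ locally uniformly, and that
\begin{equation}\label{eq:P}
1+m^2s/2\leq P_m(-s)\leq u(-4m(m+2)s)\qquad(s\geq0).
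\end{equation}

Let $x_1<\dots<x_m$ be the zeros of $P_m$, and let $\lambda_i>0$ be the Gauss weights. So $\int_0^1r(w)w^\beta dw=\sum_i\lambda_ir(x_i)$ whenever $\deg r<2m$. The error of this rule on $w^{-\beta}$ is
\[
U_m:=1-\sum_i\lambda_ix_i^{-\beta}.
\]

\begin{lem}\label{lem:gauss}
With $c_m:=(m!/(\beta+1)_m)^2$, we have
\[
U_m=\int\!\!\int_0^1\frac{P_m(w)^2\,w^\beta}{P_m(-s)^2(w+s)}\,dw\,d\sigma(s)
=c_m\int\frac{d\sigma(s)}{(1+s)P_m(-s)^2}.
\]
Consequently $U_m\geq C(p)/(2m+3)^2$, and $4m^2U_m\to C(p)$.
\end{lem}

\begin{proof}
Write $P:=P_m$ and
\[
F(s):=\int_0^1\frac{w^\beta\,dw}{w+s}-\sum_i\frac{\lambda_i}{x_i+s},
\]
so that $U_m=\int F\,d\sigma$. Applying the Gauss rule to the polynomial $(1-P(w)^2/P(-s)^2)/(w+s)$ shows that $F(s)$ is the inner integral in the statement. In particular, $F$ vanishes to order $2m+1$ at infinity.

The first term of $F$ equals $s^\beta\int_0^{1/s}v^\beta(1+v)^{-1}dv$. Hence
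\[
sF'(s)-\beta F(s)=-\frac1{1+s}+\sum_i\lambda_i\Bigl(\frac{s}{(x_i+s)^2}+\frac{\beta}{x_i+s}\Bigr).
\]
This rational function has denominator $(1+s)P(-s)^2$ and is $O(s^{-2m-1})$. So its numerator is a constant, and setting $s=0$ shows that the constant is $-\beta F(0)$. Next we apply the Gauss rule to $(1-P(w))/w$, insert Rodrigues' formula $(\beta+1)_m\,w^\beta P(w)=\frac{d^m}{dw^m}[w^{m+\beta}(1-w)^m]$, and integrate by parts $m$ times:
\[
F(0)=\int_0^1P(w)w^{\beta-1}dw=\frac{m!}{(\beta+1)_m}\int_0^1w^{\beta-1}(1-w)^m\,dw=\frac{c_m}{\beta}.
\]
Therefore
\[
s^{-\beta}F(s)=c_m\int_s^\infty\frac{t^{-\beta-1}\,dt}{(1+t)P(-t)^2}.
\]
Integrating over $s$ gives the second formula for $U_m$.

The zeros of $P_m$ and $P_{m+1}$ interlace in $(0,1)$, so $(1+s)P_m(-s)\leq P_{m+1}(-s)$. The function $\log u(-s)$ is increasing and concave. With \eqref{eq:P}, this yields
\[
(1+s)P_m(-s)^2\leq u(-4m(m+2)s)\,u(-4(m+1)(m+3)s)\leq u(-(2m+3)^2s)^2 .
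\]
Log-convexity of $\Gamma$ gives $\Gamma(m+1+\beta)\leq m!\,(m+1)^\beta$, so $c_m\geq4^\beta\Gamma(\beta+1)^2(2m+3)^{-2\beta}$. Rescaling $s$ and using \eqref{eq:C}, we get $U_m\geq C(p)/(2m+3)^2$. For the limit, replace $s$ by $s/(4m^2)$, note that $c_m\sim\Gamma(\beta+1)^2m^{-2\beta}$, and use dominated convergence, which the left inequality of \eqref{eq:P} justifies.
\end{proof}

The lower bound uses neither concavity nor the conditions at $1$.

\begin{thm}\label{thm:lower}
Let $0<p<1$ and $n\geq1$. Every polynomial $g$ of degree at most $n$ with $g(0)=0$ and $g\leq f$ on $[0,1]$ has $E(g)\geq C(p)/(n+4)^2$.
\end{thm}

\begin{proof}
Let $m:=\lceil n/2\rceil$ and $r(w):=g(w)/w$. Then $\deg r<2m$ and $r(w)\leq w^{-\beta}$. So
\[
1-E(g)=\int_0^1r(w)w^\beta dw=\sum_i\lambda_ir(x_i)\leq1-U_m .
\]
Now apply Lemma \ref{lem:gauss}, with $2m+3\leq n+4$.
\end{proof}

By Lemma \ref{app:const} in the Appendix, $1.7\beta\leq C(p)\leq4\beta$. So Theorems \ref{thm:upper} and \ref{thm:lower} determine $E_n(p)$ up to an absolute constant factor.

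\begin{exa}
For the square root, $C(1/2)=\int_0^\infty x^2\sinh^{-2}x\,dx=\pi^2/6$. Thus a score of $0.999$ requires degree at least $37$.\hfill$\diamondsuit$
\end{exa}

\section{Better smoothing}\label{sec:better}

\subsection{Rescaling}

The loss of a good smoothing accrues where $w$ is of order $n^{-2}$. So we define the \emph{rescaling} $g^{[n]}(w):=n^{2p}g(w/n^2)$. It leaves $f$ unchanged, and
\begin{equation}\label{eq:rescale}
n^2E(g)=\int_0^{n^2}\Bigl(1-\frac{g^{[n]}(w)}{f(w)}\Bigr)dw .
\end{equation}

\begin{lem}\label{lem:compact}
Let $g_n$ be polynomials with $\deg g_n\leq n$ and $|g_n|\leq Af$ on $[0,1]$. Then $|g_n'(0)|\leq33An^{2\beta}$. Every subsequence of $g_n^{[n]}$ has a further subsequence that converges locally uniformly on $\mathbb C$. Each limit has the form $wR(w)$, with $R$ entire and $|R(z^2)|\leq33Ae^{2|\im z|}$.
\end{lem}

\begin{proof}
Let $R_n(w):=g_n^{[n]}(w)/w$ and $\rho(z):=R_n(n^2\sin^2(z/n))$. Then $\rho$ is even, has period $n\pi$, and has exponential type at most $2$. Let $S:=\max_{\mathbb R}|\rho|$. Bernstein's inequalities \cite{Boas} give $|\rho'|\leq2S$ on $\mathbb R$ and $|\rho(z)|\leq Se^{2|\im z|}$ on $\mathbb C$. For $1/4\leq x\leq n\pi/2$, we have
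\[
|\rho(x)|\leq A(n\sin(x/n))^{-2\beta}\leq A/\sin^2(1/4).
\]
Hence $S\leq A/\sin^2(1/4)+S/2$, and so $S\leq33A$. This bounds $g_n'(0)=n^{2\beta}\rho(0)$. The rest follows from Montel's theorem, since $R_n(z^2)=\rho(n\arcsin(z/n))$ for $|z|<n$.
\end{proof}

Let $\cG_p$ be the set of real entire functions $G(w)=wR(w)$ such that $R(z^2)=O(e^{2|\im z|})$ on $\mathbb C$, $G\leq f$ on $[0,\infty)$, and
\[
\cE(G):=\int_0^\infty\Bigl(1-\frac{G(w)}{f(w)}\Bigr)dw<\infty .
\]
For such functions, concavity always refers to $[0,\infty)$.

\subsection{An interpolant that matches the lower bound}

The proof of Theorem \ref{thm:lower} suggests touching $f$ at the Gauss nodes. For $n\geq9$, let $m:=\lfloor(n-3)/2\rfloor$, let $\omega_n(w):=(1-w)^3P_m(w)^2$, and let
\[
g_n^*(w):=w\int\Bigl(1-\frac{\omega_n(w)}{\omega_n(-s)}\Bigr)\frac{d\sigma(s)}{w+s}.
\]
This is a polynomial of degree at most $2m+3\leq n$, and
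\begin{equation}\label{eq:err}
f-g_n^*=\omega_nN,\qquad N(w):=\int\frac{w}{w+s}\,\frac{d\sigma(s)}{\omega_n(-s)} .
\end{equation}
So $g_n^*$ has every property of a virtuous polynomial, except perhaps concavity. From here on, $A$ denotes constants that do not depend on $n$ or $w$.

\begin{prop}\label{prop:star}
Let $0<p<1$.
\begin{itemize}
\item[(a)] $g_n^*$ is concave on $[0,x_1]$, where $x_1$ is the least zero of $P_m$.
\item[(b)] For $0<w\leq1$ and $z:=n\sqrt w$, we have $0\leq1-g_n^*(w)/f(w)\leq A(1+z)^{-3}$. If $z\geq1$, then also $|(f-g_n^*)''(w)|\leq Aw^{p-2}/z$.
\item[(c)] The rescalings of $g_n^*$ converge locally uniformly to a function $G_p\in\cG_p$, given for $w>0$ by
\begin{equation}\label{eq:Gp}
G_p(w)=w^p-u(w)^2\int\frac{w}{w+s}\,\frac{d\sigma(s)}{u(-s)^2}.
\end{equation}
Moreover, $\lim n^2E(g_n^*)=\cE(G_p)=C(p)$.
\end{itemize}
\end{prop}

\begin{proof}
(a) The function $f-g_n^*$ vanishes at $0$, doubly at each $x_i$, and triply at $1$. By Rolle's theorem, its second derivative has zeros $0<\eta_1<\dots<\eta_{2m+2}=1$ with $\eta_2>x_1$. So $-(g_n^*)''$, which has degree at most $2m+1$, is the interpolant of $\varphi$ at these points. It is positive on $[0,\eta_1]$ by Lemma \ref{lem:interp}(b), and at least $\varphi$ on $[\eta_1,\eta_2]$ by Lemma \ref{lem:interp}(a).

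(b) For fixed $a,b\geq0$, the Jacobi polynomials satisfy
\[
|P_m^{(a,b)}(1-2w)|\leq Am^{-1/2}w^{-a/2-1/4}(1-w)^{-b/2-1/4}\qquad(0<w<1,\ m\geq1);
\]
see \cite[Theorem 7.32.2]{Szego}. We have $P_m(w)=P_m^{(\beta,0)}(1-2w)/\binom{m+\beta}{m}$, and the derivative of $P_m^{(a,b)}$ is $\frac12(m+a+b+1)P_{m-1}^{(a+1,b+1)}$. So for $i=0,1,2$,
\[
w^i\Bigl|\frac{d^iP_m}{dw^i}\Bigr|\leq Az^{i-\beta-1/2}(1-w)^{-i/2-1/4}.
\]
The factor $(1-w)^3$ absorbs the singularities at $1$, and Leibniz's rule gives $w^i|\omega_n^{(i)}|\leq Az^{i-2\beta-1}$ for $z\geq1$ and $i\leq2$. Next, \eqref{eq:P} gives $N\leq\int d\sigma(s)/(1+m^2s/2)\leq An^{-2p}$. Differentiating under the integral gives $w|N'|\leq N$ and $w^2|N''|\leq2N$. Both bounds for $z\geq1$ now follow from \eqref{eq:err}, since $n^{-2p}=w^pz^{-2p}$. For $z\leq1$, use $N\leq f$ and $\omega_n(w)\leq P_m(-w)^2\leq u(-1)^2$.

(c) After rescaling \eqref{eq:err}, dominated convergence gives the pointwise limit \eqref{eq:Gp}. By (b) and Lemma \ref{lem:compact}, the convergence is locally uniform and $G_p\in\cG_p$. By (b) and \eqref{eq:rescale}, $n^2E(g_n^*)\to\cE(G_p)$. Finally, $\omega_n\leq P_m^2$ on $[0,1]$ and $\omega_n(-s)\geq P_m(-s)^2$, so the first formula of Lemma \ref{lem:gauss} gives $E(g_n^*)\leq U_m$. Since $n^2U_m\to C(p)$, Theorem \ref{thm:lower} shows that the limit is $C(p)$.
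\end{proof}

Thus $C(p)$ is the sharp constant for every root when concavity is dropped. The error \eqref{eq:err} oscillates, and concavity holds if the curvature of $f$ outweighs these oscillations.

\begin{thm}\label{thm:free}
Let $1/4\leq p<1$. Then $g_n^*$ is virtuous for all sufficiently large $n$, and $n^2E_n(p)\to C(p)$.
\end{thm}

\begin{proof}
By Proposition \ref{prop:star}(b), there is a $W>j_{\beta,1}^2$ such that $g_n^*$ is concave on $[W/n^2,1]$. By Lemma \ref{app:concave} in the Appendix, $G_p''<0$ on $[j_{\beta,1}^2,W]$, and so on a neighborhood of that interval. We have $n^2x_1\to j_{\beta,1}^2$, and locally uniform convergence of entire functions carries over to derivatives. So $g_n^*$ is concave on $[x_1,W/n^2]$ for large $n$. Proposition \ref{prop:star}(a) covers $[0,x_1]$. The limit follows from Proposition \ref{prop:star}(c) and Theorem \ref{thm:lower}.
\end{proof}

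\section{Best average performance for all roots}\label{sec:avg}

\subsection{The limit exists}

For small $p$, we must consider all virtuous polynomials and not only $g_n^*$. Define
\[
\kappa(p):=\inf\{\cE(G): G\in\cG_p,\ G\text{ concave}\}.
\]

\begin{thm}\label{thm:limit}
For every $0<p<1$, we have $n^2E_n(p)\to\kappa(p)$. The infimum is attained by some $G(w)=wR(w)$ with $|R(z^2)|\leq33e^{2|\im z|}$.
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:compact}, with $A=1$, to nearly optimal virtuous polynomials. By \eqref{eq:rescale} and Fatou's lemma, we obtain a concave $G\in\cG_p$ that obeys the stated bound and has $\cE(G)\leq\liminf n^2E_n(p)$. It remains to show that $\limsup n^2E_n(p)\leq\cE(G)$ for every concave $G\in\cG_p$. We first turn $G$ into a rapidly decaying perturbation of $G_p$, and then transfer that perturbation to $g_n^*$.

\emph{Step 1: a margin of concavity.} A limit of the rescaled polynomials of Theorem \ref{thm:upper} is a function $G^0\in\cG_p$ with $-(G^0)''(w)\geq\varphi(\max\{w,24\})$. Replacing $G$ by $(1-\eta)G+\eta G^0$ changes $\cE(G)$ by $O(\eta)$. So we may assume that $G''(w)\leq-\gamma(1+w)^{p-2}$ on $[0,\infty)$, for some $0<\gamma<p\beta/2$. By Proposition \ref{prop:star}(b,c), $G_p''$ obeys the same bound for large $w$.

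\emph{Step 2: cutting off.} Write $H(w):=G(w)-G_p(w)=w\Delta(\sqrt w)$. Then $\Delta$ is even, entire, bounded on $\mathbb R$, and of exponential type at most $2$. With $v(x):=(1+|x|)^{2\beta+1}$, the function $v\Delta$ is integrable on $\mathbb R$.

Take a Schwartz function $\Phi$ whose Fourier transform is $1$ near $[-2,2]$. Then $\Delta^{(i)}=\Delta*\Phi^{(i)}$. As $v$ is submultiplicative, $v|\Delta^{(i)}|\leq(v|\Delta|)*(v|\Phi^{(i)}|)$, and this tends to $0$ at infinity. Hence
\begin{equation}\label{eq:H}
H(w)=o(w^{p-1/2}),\qquad H'(w)=o(w^{p-1})\qquad(w\to\infty).
\end{equation}

Let $\chi(x):=(\sin x/x)^8$. Let $\zeta$ be the convolution of $(1+x^2)^{-3}$ with a non-zero, non-negative, even Schwartz function whose Fourier transform is supported in $[-1,1]$. Then $\zeta$ is bounded below by a positive multiple of $(1+x^2)^{-3}$, and $\zeta,\zeta',\zeta''$ are $O(x^{-6})$. For $0<\epsilon<1$, put $X(w):=\chi(\epsilon\sqrt w)$ and
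\begin{align*}
\Delta_\epsilon(x)&:=\Delta(x)\chi(\epsilon x)-\epsilon\zeta(x),\\
G_\epsilon(w)&:=G_p(w)+w\Delta_\epsilon(\sqrt w)=XG+(1-X)G_p-\epsilon w\zeta(\sqrt w).
\end{align*}
The function $\Delta_\epsilon$ has exponential type at most $2+8\epsilon$ and is negative for large $|x|$. It and its first two derivatives are $O(x^{-6})$. Since $0\leq X\leq1$, we have $G_\epsilon<f$ on $(0,\infty)$. Dominated convergence gives $\cE(G_\epsilon)\to\cE(G)$ as $\epsilon\to0$. Next,
\[
G_\epsilon''=XG''+(1-X)G_p''+2H'X'+HX''-\epsilon\,(w\zeta(\sqrt w))''.
\]
The functions $wX'$ and $w^2X''$ are bounded uniformly in $\epsilon$. So by \eqref{eq:H}, the last three terms are $o(w^{p-2})$, uniformly in $\epsilon$. By Step 1, $G_\epsilon''<0$ outside a bounded interval that does not depend on $\epsilon$. On that interval, $G_\epsilon''\to G''$ uniformly. Thus $G_\epsilon''<0$ on $[0,\infty)$ for all small $\epsilon$. Fix such an $\epsilon$.

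\emph{Step 3: back to polynomials.} We periodize, following a classical device of Levitan. Define $T_n$ by
\[
T_n(\sin^2\theta):=\sum_{l\in\mathbb Z}\Delta_\epsilon(n(\theta+l\pi)).
\]
By the Paley--Wiener theorem and Poisson summation, $T_n$ is a polynomial of degree at most $(1+4\epsilon)n$. Let
\[
g_n(w):=g_n^*(w)+n^{2\beta}w(1-w)^3T_n(w).
\]
This polynomial satisfies the conditions at $0$ and $1$. The functions $T_n(\sin^2(x/n))$ are uniformly bounded on $\mathbb R$, have type at most $2+8\epsilon$, and converge pointwise to $\Delta_\epsilon(x)$. By Vitali's theorem, $g_n^{[n]}(w)/w\to G_\epsilon(w)/w$ locally uniformly on $\mathbb C$. Hence for any fixed $W$ and all large $n$, $g_n$ is concave and at most $f$ on $[0,W/n^2]$.

Now let $W/n^2\leq w<1$ and $z:=n\sqrt w$. If $W$ is large, every term in the sum is negative, so $g_n\leq g_n^*\leq f$. Termwise differentiation, with $d/dw=(\sin2\theta)^{-1}d/d\theta$, gives $w^i|T_n^{(i)}(w)|\leq Az^{i-6}(1-w)^{-i}$ for $i\leq2$. Together with Proposition \ref{prop:star}(b), this yields
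\[
|(f-g_n)''(w)|\leq A\,(z^{-1}+z^{2\beta-4})\,w^{p-2},
\]
which is less than $\varphi(w)$ if $W$ is large. So $g_n$ is virtuous for large $n$.

Since $|T_n(w/n^2)|\leq A(1+w)^{-3}$ on $[0,n^2]$, dominated convergence in \eqref{eq:rescale} gives $n^2E(g_n)\to\cE(G_\epsilon)$. We have $\deg g_n\leq(1+4\epsilon)n+4$, and $E_n(p)$ is non-increasing in $n$. Therefore $\limsup n^2E_n(p)\leq(1+4\epsilon)^2\cE(G_\epsilon)$. Let $\epsilon\to0$.
\end{proof}

\subsection{The cost of concavity}

We use the quadrature formula of \cite{GR,BF}. Let $\alpha\geq0$, and let $F$ be an even entire function of exponential type at most $2$ with $x^{2\alpha+1}F(x)$ integrable on $(0,\infty)$. Then
\begin{equation}\label{eq:quad}
\int_0^\infty F(x)\,x^{2\alpha+1}dx=\sum_{i\geq1}a_{\alpha,i}F(j_{\alpha,i}),
\qquad a_{\alpha,i}:=\frac{2j_{\alpha,i}^{2\alpha}}{J_{\alpha+1}(j_{\alpha,i})^2}>0 .
\end{equation}

\begin{thm}\label{thm:main}
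For $0<p<1$, we have $\kappa(p)\geq C(p)$, with equality if and only if $G_p$ is concave. Equality holds for $p\geq1/4$, and the inequality is strict for $p\leq1/5$.
\end{thm}

\begin{proof}
Let $G\in\cG_p$, and write $G(w)-G_p(w)=w\Delta(\sqrt w)$. By \eqref{eq:Gp}, $G_p$ is tangent to $f$ at every $j_{\beta,i}^2$, so $\Delta(j_{\beta,i})\leq0$. By \eqref{eq:quad},
\[
\cE(G)-C(p)=-2\int_0^\infty\Delta(x)x^{2\beta+1}dx=-2\sum_ia_{\beta,i}\Delta(j_{\beta,i})\geq0 .
\]
Suppose that equality holds. Then $G$ touches $f$ from below at every $j_{\beta,i}^2$, so $\Delta$ has double zeros at $\pm j_{\beta,i}$. Thus $\Delta(z)/u(z^2)^2$ is entire. On the circles $|z|=(l+\beta/2+1/4)\pi$, with $l$ a large integer, Hankel's asymptotic formula \cite[\S7.21]{Watson} gives $|u(z^2)|\geq A^{-1}|z|^{-\beta-1/2}e^{|\im z|}$. So the quotient is a polynomial. But $x^{2\beta+1}u(x^2)^2$ has a positive mean value on $(0,\infty)$, while $x^{2\beta+1}\Delta(x)$ is integrable. Hence the polynomial is zero, and $G=G_p$.

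The infimum defining $\kappa(p)$ is attained, so the first assertion follows. Theorem \ref{thm:free} gives equality for $p\geq1/4$. For $p\leq1/5$, $G_p$ is not concave, by Lemma \ref{app:convex} in the Appendix.
\end{proof}

This decides every case in the family $p=1/q$ on which \cite{LS} concentrates.

\begin{cor}
For an integer $q\geq2$, we have $n^2E_n(1/q)\to C(1/q)$ if and only if $q\leq4$.
\end{cor}

\begin{exa}
For the square root, $E_n(1/2)\sim\pi^2/(6n^2)$. The limiting shape is a known function. Let
\[
V(x):=\Bigl(\frac{\sin\pi x}{\pi}\Bigr)^2\Bigl(\frac2x+\sum_{l\neq0}\frac{\operatorname{sgn}l}{(x-l)^2}\Bigr)
\]
be the Beurling--Vaaler approximation to the sign function \cite{Vaaler}. It is odd and of type $2\pi$, it equals $1$ at the positive integers, and $0\leq1-V(x)=O(x^{-3})$ for $x>0$. Since $j_{1/2,i}=i\pi$, the proof of Theorem \ref{thm:main} shows that $G_{1/2}(w)=\sqrt w\;V(\sqrt w/\pi)$.\hfill$\diamondsuit$
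\end{exa}

For very high roots, the smoothing of \S\ref{sec:general} becomes optimal.

\begin{thm}\label{thm:zero}
As $p\to0$, we have $\kappa(p)\to j_{1,1}^2/2\approx7.341$, whereas $C(p)\to4$.
\end{thm}

\begin{proof}
Lemma \ref{app:const} gives the limit of $C(p)$, and Theorem \ref{thm:upper} gives $\kappa(p)\leq j_{1,1}^2\beta/(1+\beta)$.

For the reverse bound, let $p\to0$ along a sequence that realizes $\liminf\kappa(p)$. The minimizers from Theorem \ref{thm:limit} have a subsequence that converges locally uniformly to an entire $G$. This $G$ is concave and at most $1$ on $[0,\infty)$, and $|G(w)|\leq33|w|e^{2\sqrt{|w|}}$. By Fatou's lemma, $\int_0^\infty(1-G)\,dw\leq\liminf\kappa(p)$.

Let $\nu:=-G''$, which is non-negative on $[0,\infty)$. As $1-G$ is convex, non-negative and integrable, $1-G(w)=\int_w^\infty(x-w)\nu(x)\,dx$. Therefore
\[
\int_0^\infty x\nu(x)\,dx=1,\qquad \int_0^\infty(1-G)\,dw=\frac12\int_0^\infty x^2\nu(x)\,dx .
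\]
By Cauchy's estimates, $F(z):=(z^2-j_{1,1}^2)\nu(z^2)$ has type at most $2$. It is non-negative at every $j_{1,i}$. So \eqref{eq:quad} with $\alpha=1$ gives $\int_0^\infty(x-j_{1,1}^2)x\nu(x)\,dx\geq0$. That is, $\int_0^\infty(1-G)\,dw\geq j_{1,1}^2/2$.
\end{proof}

\section{Derivative at zero, extended use, and open questions}\label{sec:final}

\subsection{Derivative at zero}

In \cite{LS}, the cubic and the shift are compared at equal derivative at $0$, since that is the quantity a solver must tolerate. At a fixed $\delta$, driving the loss to $0$ forces this derivative to grow. Our results give the joint effect of a bound on the degree and a bound on the derivative. Recall that for $\delta=1$, the cubic has $g'(0)=(1+\beta)(2+\beta)/2$.

\begin{cor}
Let $n\geq3$ and $L\geq(1+\beta)(2+\beta)/2$. Up to factors depending only on $p$, the least loss of a virtuous polynomial with $\deg g\leq n$ and $g'(0)\leq L$ is $n^{-2}+L^{-1/\beta}$.
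\end{cor}

\begin{proof}
Concavity gives $g(w)\leq\min\{Lw,w^p\}$, so $E(g)\geq\frac{\beta}{1+\beta}L^{-1/\beta}$. Theorem \ref{thm:lower} supplies the other term. Conversely, let $d:=\min\{n,\lfloor(L/33)^{1/(2\beta)}\rfloor\}$. If $d\geq3$, use Theorem \ref{thm:upper} at degree $d$; the derivative at $0$ is at most $L$ by Lemma \ref{lem:compact}. Otherwise $L<33\cdot9^\beta$, and the cubic suffices.
\end{proof}

So degrees beyond the order of $L^{1/(2-2p)}$ can improve the loss only by a constant factor.

\subsection{Extended use}

The proof that the polynomial of \S\ref{sec:general} is virtuous uses little about roots. It applies whenever $f$ is continuous, $f(0)=0$, and $f'$ is completely monotone with $f'(0+)=\infty$. This includes the example $\operatorname{ArcSinh}(\sqrt w)$ of \cite{LS}. Also, when a variable has a finite upper bound, we can take that bound as $\delta$. The smoothing is then a single polynomial, and the solver needs no support for piecewise-defined functions.

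\subsection{Open questions}

Two questions remain.
\begin{itemize}
\item For $1/5<p<1/4$, Theorem \ref{thm:main} reduces the equality $\kappa(p)=C(p)$ to the concavity of an explicit function. We have not decided these cases, nor shown that there is a single threshold.
\item For $p\leq1/5$, we know $\kappa(p)$ as the value of an extremal problem, and we know that $C(p)<\kappa(p)\leq j_{1,1}^2(1-p)/(2-p)$. We have no formula for it.
\end{itemize}

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We use Rayleigh's sums $s_l:=\sum_ij_{\beta,i}^{-2l}$ \cite[\S15.51]{Watson}:
\[
s_1=\frac1{4(\beta+1)},\qquad
s_2=\frac1{16(\beta+1)^2(\beta+2)},\qquad
s_3=\frac1{32(\beta+1)^3(\beta+2)(\beta+3)}.
\]
We also use that $j_{\alpha,1}$ increases with $\alpha$ \cite[\S15.6]{Watson}, and the values $j_{1/2,1}=\pi$, $j_{3/2,1}=4.493\ldots$ and $j_{2,1}=5.135\ldots$. Let
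\[
d\tau(s):=4^\beta\Gamma(\beta+1)^2\,\frac{d\sigma(s)}{u(-s)^2}.
\]
By \eqref{eq:C}, this measure has total mass $C(p)$.

\begin{lem}\label{app:const}
For $0<p<1$ and $w>0$,
\begin{equation}\label{eq:mass}
\int\frac{w}{w+s}\,d\tau(s)\geq4\beta\,\Gamma(\beta+1)\Bigl(\frac2{\beta+1}+\frac4w\Bigr)^{-p}.
\end{equation}
Moreover, $1.7\beta\leq C(p)\leq4\beta$, and $C(p)\to4$ as $p\to0$. If $p\geq1/4$, then $C(p)<11\beta/3$.
\end{lem}

\begin{proof}
We have $d\sigma(s)=s^{p-1}ds/(\Gamma(\beta)\Gamma(p))$, $u(-s)\leq e^{s_1s}$ and $w/(w+s)\geq e^{-s/w}$. These give \eqref{eq:mass}. Letting $w\to\infty$, we get $C(p)\geq4\beta\Gamma(\beta+1)((\beta+1)/2)^p$. This bound tends to $4$ as $p\to0$. It exceeds $1.7\beta$, because $\Gamma(\beta+1)>0.88$.

For the upper bounds, apply Jensen's inequality to the convex function $a\mapsto\log(1+sa)/a$, at the points $a_i:=j_{\beta,i}^{-2}$ with weights $a_i/s_1$. This gives
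\[
u(-s)\geq\Bigl(1+\frac{s}{4(\beta+1)(\beta+2)}\Bigr)^{\beta+2}.
\]
Put $x:=\beta+1$. Evaluating a beta integral, we obtain
\[
\frac{C(p)}{\beta}\leq K(x):=\frac{4\,\Gamma(x)\,\Gamma(3x)}{\Gamma(2x+2)}\,\bigl(x(x+1)\bigr)^{2-x}.
\]
The digamma function satisfies $-1/(12t^2)<\psi(t)-\log t+1/(2t)<0$. Also, $\log(1+1/x)\leq\frac12(\frac1x+\frac1{x+1})$. So for $1\leq x\leq2$,
\begin{align*}
(\log K)'(x)&\geq\log\frac{27}4-2-3\log\Bigl(1+\frac1x\Bigr)+\frac1x+\frac{7}{2(x+1)}-\frac1{9x^2}\\
&\geq\log\frac{27}4-2-\frac1{2x}+\frac2{x+1}-\frac1{9x^2}
\;\geq\;\log\frac{27}{4}-2+\frac7{18x}\;>\;0 .
\end{align*}
Thus $K$ is increasing. We have $K(2)=4$. From $\Gamma(7/4)=0.91906\ldots$, $\Gamma(21/4)=35.2116\ldots$ and $\Gamma(11/2)=52.3427\ldots$, we get $K(7/4)=3.662\ldots<11/3$.
\end{proof}

Next we compute $G_p''$. Let $w=z^2$ and $y(z):=\sqrt{\pi z/2}\,J_\beta(z)$. Fix $s>0$, and put $t:=s/(w+s)$ and $v:=2wu'(w)$. From $wu''+(\beta+1)u'+u/4=0$, we find
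\[
w^2\frac{d^2}{dw^2}\Bigl(\frac{w\,u^2}{w+s}\Bigr)
=\frac{1-t}2\Bigl[\bigl(v-(\beta+1-2t)u\bigr)^2-\bigl(w+(\beta+1)^2-4\beta t\bigr)u^2\Bigr].
\]
Substituting $u=2^\beta\Gamma(\beta+1)\sqrt{2/\pi}\,z^{-\beta-1/2}y$ and using \eqref{eq:Gp}, we obtain
\begin{equation}\label{eq:second}
w^{2-p}G_p''(w)=-p\beta+\frac1\pi\int B\,d\tau(s),\qquad
B:=\frac{1-t}{z}\bigl[d\,y^2-(y'-c\,y)^2\bigr],
\end{equation}
where
\[
c:=\frac{2\beta+3/2-2t}{z},\qquad d:=1+\frac{(\beta+1)^2-4\beta t}{z^2}.
\]

The function $y$ solves $y''+Qy=0$, where $Q(z):=1-(\beta^2-1/4)/z^2$. The quantities $Qy^2+y'^2$ and $y^2+y'^2/Q$ both tend to $1$ as $z\to\infty$. Their derivatives are $Q'y^2$ and $-Q'y'^2/Q^2$. So for $z\geq1$,
\begin{equation}\label{eq:energy}
y^2\leq1\quad\text{if }\beta\leq\tfrac12;\qquad\quad
Qy^2+y'^2\leq1\leq y^2+y'^2/Q\quad\text{if }\beta\geq\tfrac12 .
\end{equation}

\begin{lem}\label{app:concave}
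If $1/4\leq p<1$, then $G_p''(w)<0$ for all $w\geq j_{\beta,1}^2$.
\end{lem}

\begin{proof}
Write $j:=j_{\beta,1}$. By \eqref{eq:second} and Lemma \ref{app:const}, it suffices to show that $\frac{11}3B<\pi p$ for all $z\geq j$ and $0<t<1$. We always have
\[
B\leq h(z)y^2,\qquad h(z):=\frac1z+\frac{(\beta+1)^2}{z^3}.
\]

First let $\beta\leq1/2$. From $j^4>1/s_2$, we get $(\beta+1)^2/j^2<0.24$ and
\[
jp>2(1-\beta)(1+\beta)^{1/2}(2+\beta)^{1/4}>1.5,
\]
because the middle expression decreases in $\beta$. By \eqref{eq:energy}, $\frac{11}3B\leq\frac{11}3\cdot\frac{1.24}{j}<3.04\,p$.

Now let $1/2\leq\beta\leq3/4$. Then $j\geq\pi$. Put $Z:=j+1.1>4.24$. We bound $B$ separately on each side of $Z$.

For $j\leq z\leq Z$, we have $Q\geq0.968$. So $Y:=\sqrt{0.968}\,y$ satisfies $Y^2+Y'^2\leq1$ and $Y(j)=0$, which forces $|Y(z)|\leq\sin(z-j)$. The function $h(z)\sin^2(z-j)$ increases on $[j,Z]$, since $h'/h\geq-3/\pi>-2\cot1.1$. As $\sin^2(1.1)/0.968<0.821$, we conclude that
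\begin{equation}\label{eq:near}
B\leq0.821\,h(Z).
\end{equation}

For $z\geq Z$, let $\lambda:=1-3/(4z^2)>0.958$ and $\mu:=\lambda/(1-t)\geq\lambda(1+t)$. Minimizing over $y'$ gives
\[
\mu y'^2+(y'-cy)^2\geq\frac{\mu}{1+\mu}c^2y^2\geq0.489\,c^2y^2 .
\]
Since $z^2\lambda Q\geq z^2-\beta^2-1/2\geq3$, we have $z^2\mu Q\geq z^2-\beta^2-1/2+3t$. We also have $0.489\,z^2c^2\geq0.489(2\beta+3/2)^2-(4\beta+3)t$. When we add these and subtract $z^2d$, the terms in $t$ cancel:
\[
z^2(\mu Q+0.489\,c^2-d)\geq-0.044\beta^2+0.934\beta-0.39975>0 .
\]
Hence $dy^2-(y'-cy)^2\leq\mu(Qy^2+y'^2)\leq\mu$, by \eqref{eq:energy}. Therefore
\begin{equation}\label{eq:far}
B\leq\frac\lambda z\leq\frac1Z-\frac{3}{4Z^3}.
\end{equation}

If $\beta\leq0.7$, then the bounds \eqref{eq:near} and \eqref{eq:far} are both below $1/4.24$. So $\frac{11}3B<0.87<0.3\pi\leq\pi p$. If $0.7\leq\beta\leq0.75$, then $j^6>1/s_3>1570>3.4^6$, so $Z>4.5$. Now \eqref{eq:near} is below $0.211$, and \eqref{eq:far} is below $52/243=0.2139\ldots$. So $\frac{11}3B<572/729<\pi/4\leq\pi p$.
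\end{proof}

\begin{lem}\label{app:convex}
If $0<p\leq1/5$, then $G_p''(j_{\beta+1,1}^2)>0$.
\end{lem}

\begin{proof}
Let $z:=j_{\beta+1,1}$, so that $4.49<z<5.14$ and $w=z^2>20$. Here $u'(w)=0$, which means that $zy'=(\beta+1/2)y$. Hence
\[
B=(1-t)\Bigl(1+\frac{4t(1-t)}{z^2}\Bigr)\frac{y^2}{z}\geq(1-t)\frac{y^2}z .
\]
By \eqref{eq:energy},
\[
\frac z{y^2}\leq z+\frac{(\beta+1/2)^2z}{z^2-\beta^2+1/4}\leq z+\frac{2.25\,z}{z^2-0.75}<5.6 ,
\]
because the last function of $z$ increases on $[4.49,5.14]$. By \eqref{eq:mass} and $\Gamma(\beta+1)\geq\Gamma(1.8)=0.9313\ldots$,
\[
\int(1-t)\,d\tau(s)\geq4\beta\,\Gamma(1.8)\,(59/45)^{-1/5}>3.52\,\beta .
\]
Thus $\int B\,d\tau>\frac{3.52}{5.6}\beta=\frac{22}{7}\cdot\frac\beta5>\pi p\beta$, and \eqref{eq:second} gives $G_p''(w)>0$.
\end{proof}

\end{document}
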